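\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear]{natbib}
\usepackage[a4paper,margin=2.54cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ph}{\varphi}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\vol}{vol}

\title{Local minimax rates for the volatility matrix of a multivariate\\
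L\'evy process under a smoothness condition on the jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We observe $n$ increments, at time distance $\delta$, of a L\'evy
process in dimension $d\ge2$. Its L\'evy density $\nu$ satisfies a moment
bound, and $g=|\cdot|^2\nu$ lies in an $s$-H\"older ball on $\R^d$. Under such
conditions and for fixed $\delta$, Steffen (2023) estimated the trace of the
volatility matrix $\Sigma$ at the rate $(\log n)^{-(s+d)/2}$. We show that this
rate is minimax and that the whole matrix can be estimated equally fast. More
precisely, we determine the local minimax rate, logarithms included, at every
$\Sigma$ with trace of order one, for fixed and for polynomially decreasing
$\delta$. It depends on $\Sigma$ only through
$\lambda_{\min}(\Sigma)^s\det\Sigma$, and a single estimator, which uses $s$,
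attains it. At a singular matrix the rate is polynomial even for fixed
$\delta$. It is $n^{-1/2}$ if $d\ge3$. In the plane, where the jump activity may
be infinite, the exponent is $(s+1)/(2s+2+\max\{a,2a-1\})$ under the constraint
$2\pi\delta g(0)\le a$, with a logarithmic factor at $a=1$. The lower bound for
this exponent requires the radius of the class to be large enough.
\end{abstract}

\noindent\textbf{Keywords:} L\'evy processes, volatility matrix, minimax lower
bounds, spectral methods, singular covariance, adaptive estimation

\smallskip
\noindent\textbf{MSC 2020:} 62C20, 62G05, 62M15, 60G51

\section{Introduction}

The volatility matrix $\Sigma$ of a multivariate L\'evy process is the
covariance of its Brownian part. In discrete observations this part is mixed
with the jumps, and many small jumps can imitate a Brownian motion. Without a
restriction on the L\'evy measure $\nu$, no estimator of the volatility is
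uniformly consistent, see \citet{NR09}. Under the usual restrictions the known
rates are logarithmic in the number $n$ of observations when the time distance
$\delta$ is fixed.

For the estimation of a multivariate L\'evy density up to the origin,
\citet{St23} assumes that $g=|\cdot|^2\nu$ is $s$-H\"older on all of $\R^d$. His
method is based on the Laplacian of the characteristic exponent and needs a
pilot estimator of $\tr(\Sigma)$ only. For this quantity he obtains the rate
$(\log n)^{-(s+d)/2}$. It is faster than the rates which were available for
$\Sigma$, and he attributes the gain to the trace being an easier parameter. No
lower bound is given there. We ask how far this result can be improved.

In the worst case it cannot be improved: we prove that $(\log n)^{-(s+d)/2}$ is
the minimax rate for the trace. The same rate is attainable for the whole
matrix, so the gain is due to the smoothness of $g$. Near singular matrices,
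however, the improvement is large. For $d\ge2$, for fixed or polynomially
decreasing $\delta$, and at any $\Sigma$ with trace of order one, the local
minimax rate for both $\Sigma$ and $\tr(\Sigma)$ is
\begin{equation}\label{eq:rate}
\rho_n(\Sigma)\coloneqq r_n+
\frac{b(\Sigma)}{\big(\log(\e+b(\Sigma)/r_n)\big)^{(s+d)/2}},
\qquad
b(\Sigma)\coloneqq\big(\delta^{s+d}\,\lambda_{\min}(\Sigma)^{s}\det\Sigma\big)^{1/2}.
\end{equation}
Here $r_n=n^{-1/2}$, except in the plane with fixed $\delta$ and infinite jump
activity. In that case $r_n$ is a slower polynomial rate, which we determine
exactly when the radius of the class is large enough. Thus one vanishing
eigenvalue makes every entry of $\Sigma$ estimable at a polynomial rate, although
the characteristic function still has Gaussian decay in almost every direction.

Earlier results on the volatility fall into two groups. For $\delta=1/n$ and a
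bound on $\int(|x|^\beta\wedge1)\,\nu(\dd x)$, $\beta<2$, \citet{JR14} find the
minimax rate $n^{-1/2}\vee(n\log n)^{-(2-\beta)/2}$ in dimension one, and
\citet{Pa20} treats the covariance of two components. For fixed $\delta$, $d=1$
and finite activity, \citet{Gu12} obtains logarithmic rates which improve with
the smoothness of $\nu$. He uses weighted averages of the logarithm of the
empirical characteristic function, a method which goes back to \citet{BR06}.
Logarithmic rates also occur for the variance or covariance matrix of a Gaussian
component in deconvolution, see \citet{BM05} and \citet{BTT19}.

Besides \citet{St23}, the closest work is \citet{BT18} on volatility matrices of
low rank. For equidistant observations and a finite L\'evy measure with
$|\F\nu(u)|\lesssim(1+|u|)^{-\beta}$, their Corollary~4.3 gives the rate
$(\log n)^{-(\beta+2)/2}$ for $\Sigma\ne0$, and the rank enters only as a factor.
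Their polynomial rates concern randomly time-changed processes. Both papers use
one frequency cut-off for all directions. We use an ellipsoid chosen from the
data, which reaches polynomially high frequencies along the kernel of $\Sigma$.

Our lower bounds follow the scheme of \citet{JR14}, in which a change of the
volatility is cancelled at low frequencies by a change of the L\'evy measure. To
reach \eqref{eq:rate} without a logarithmic loss, we use cut-offs which are
entire functions and bound the Fisher information factor by factor in a
convolution. In the plane, we superpose such cut-offs on dyadic scales.

Section~\ref{sec:results} contains the estimator, the main results and the tools
behind them. Section~\ref{sec:examples} evaluates the rate in examples. All
proofs are in Section~\ref{sec:proofs}.

\section{Estimation method and main results}\label{sec:results}

Let $d\ge2$ and let $(L_t)_{t\ge0}$ be an $\R^d$-valued L\'evy process with
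triplet $(\Sigma,\gamma,\nu)$. We work with the normalized increments
\[
X_k\coloneqq\delta^{-1/2}(L_{\delta k}-L_{\delta(k-1)}),\qquad k=1,\dots,n,
\quad n\ge2,
\]
and denote their characteristic function by $\ph$. We write
$\F\mu(u)=\int\e^{\ii\langle u,x\rangle}\mu(\dd x)$, $\|\cdot\|$ for the spectral
norm and $\preceq$ for the positive semidefinite order. For $s>0$, let
$\lfloor s\rfloor$ be the largest integer strictly below $s$ and
\[
[f]_s\coloneqq\max_{|\beta|_1=\lfloor s\rfloor}\sup_{x\ne y}
\frac{|f^{(\beta)}(x)-f^{(\beta)}(y)|}{|x-y|^{s-\lfloor s\rfloor}},\qquad
\|f\|_{C^s}\coloneqq\sum_{|\beta|_1\le\lfloor s\rfloor}\|f^{(\beta)}\|_\infty+[f]_s .
\]
For $s,m,R>0$ we consider the class of \citet{St23} with smoothness on the whole
space,
\[
\mathcal C^s(m,R)\coloneqq\Big\{(\Sigma,\gamma,\nu)\ \Big|\ \tr(\Sigma)\le R,\
\int|x|^m\nu(\dd x)\le R,\ \nu(\dd x)=\frac{g(x)}{|x|^2}\,\dd x,\
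\|g\|_{C^s}\le R\Big\}.
\]
Throughout, $0<\delta\le R$ and $\Lambda\coloneqq\delta^{(s+d)/2}$. The
L\'evy--Khintchine formula gives
\begin{equation}\label{eq:LK}
-\log|\ph(u)|=\frac12\langle u,\Sigma u\rangle+
\int(1-\cos\langle u,x\rangle)\frac{g_\delta(x)}{|x|^2}\,\dd x,\qquad
g_\delta\coloneqq\delta^{d/2}g(\sqrt\delta\,\cdot),
\end{equation}
where $[g_\delta]_s\le R\Lambda$.

We estimate $\Sigma$ by an average of the Hessian of \eqref{eq:LK}. Fix a real,
even, smooth function $W_0$ with $\int W_0=1$ and compact support in
$\{u:|u|\le1/2,\ u_d\ne0\}$, and set
\begin{equation}\label{eq:W}
W(u)\coloneqq\sum_{i=0}^{\lfloor s\rfloor+1}c_i2^{id}W_0(2^iu),
\qquad\text{where}\qquad
\sum_{i=0}^{\lfloor s\rfloor+1}c_iz^i=
\prod_{l=0}^{\lfloor s\rfloor}\frac{z-2^{d+l}}{1-2^{d+l}}.
\end{equation}
Then $\int W=1$. This is a Richardson extrapolation, which removes the bias
caused by the pole of $\nu$. Combining several frequency scales to remove a jump
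bias is familiar from \citet{JT14}.

Let $\mathcal A_n$ be the set of matrices $A=O\diag(U_1,\dots,U_d)$ with $O$
orthogonal and $1\le U_1\le\dots\le U_d\le n$. With $A$ we associate the
ellipsoid $E_A\coloneqq\{Au:|u|\le1\}$ and the weight
$W_A\coloneqq|\det A|^{-1}W(A^{-1}\cdot)$. Let $\widetilde\ph$ be the empirical
characteristic function of the $X_k$ with $k\le n/2$, and $\widehat\ph$ that of
the remaining ones. With $\eta_n\coloneqq n^{-1/2}\log n$ and $\nabla^2$ the
Hessian, define
\[
\widehat\Sigma_A\coloneqq-\int\nabla^2W_A(u)\,
\log\big(|\widehat\ph(u)|\vee\eta_n\big)\,\dd u .
\]
The first half of the sample selects $A$. Put
\begin{equation}\label{eq:crit}
M_A\coloneqq\min_{E_A}|\widetilde\ph|,\qquad
V_A\coloneqq\frac1{\vol(E_A)}\int_{E_A}|\widetilde\ph|,\qquad
\crit(A)\coloneqq\frac{\Lambda}{U_d^s\,U_1\cdots U_d}
+\frac{V_A^{1/2}}{n^{1/2}M_A}+\frac1{nM_A^2}.
\end{equation}
Call $A\in\mathcal A_n$ admissible if $M_A\ge3\eta_n$. The admissible matrices
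form a compact set on which $\crit$ is continuous. Let $\widehat A$ be a
measurable minimizer on this set and
\[
\widehat\Sigma\coloneqq\widehat\Sigma_{\widehat A},
\]
with $\widehat\Sigma\coloneqq0$ if the set is empty. Apart from the data, the
estimator uses only $\delta$ and $s$.

\subsection{Convergence rates}

For $d\ge3$, all L\'evy measures in $\mathcal C^s(m,R)$ are finite. For $d=2$,
the activity is infinite if $g(0)>0$, and the characteristic function of the jump
part of $L_1$ decays like $|u|^{-2\pi g(0)}$. For $0\le\alpha\le2\pi R$ we
therefore set
\[
\mathcal V^s(\alpha,m,R)\coloneqq
\begin{cases}
\{(\Sigma,\gamma,\nu)\in\mathcal C^s(m,R)\mid2\pi g(0)\le\alpha\},&d=2,\\
\mathcal C^s(m,R),&d\ge3.
\end{cases}
\]
The value $\alpha=2\pi R$ imposes no restriction. We distinguish two cases,
according to whether the term $r_n$ in \eqref{eq:rate} is parametric or not.
\begin{enumerate}
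\item[(P)] The time distance $\delta=\delta_n$ may depend on $n$. Either
$d\ge3$, or $d=2$ and $\sup_n\delta_n\alpha\log n<\infty$. We set
$r_n\coloneqq n^{-1/2}$.
\item[(N)] We have $d=2$, and $\delta$ and $\alpha>0$ are fixed. With
$a\coloneqq\delta\alpha$ we set
\[
r_n\coloneqq
\begin{cases}
n^{-(s+1)/(2s+2+a)},&a<1,\\
(n/\log n)^{-(s+1)/(2s+3)},&a=1,\\
n^{-(s+1)/(2s+1+2a)},&a>1.
\end{cases}
\]
\end{enumerate}
Together they cover fixed $\delta$ and $\delta=n^{-\varepsilon}$,
$\varepsilon>0$, in every dimension $d\ge2$.

\begin{thm}\label{thm:upper}
Let $d\ge2$, $s,m,R>0$ and $0\le\alpha\le2\pi R$. In both cases
\textup{(P)} and \textup{(N)}, with $\rho_n$ from \eqref{eq:rate},
\[
\lim_{C\to\infty}\ \limsup_{n\to\infty}\
\sup_{(\Sigma,\gamma,\nu)\in\mathcal V^s(\alpha,m,R)}
\PP\big(\|\widehat\Sigma-\Sigma\|>C\rho_n(\Sigma)\big)=0 .
\]
\end{thm}

Hence $\widehat\Sigma$ adapts to the eigenvalues and eigenvectors of $\Sigma$ and
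to $\alpha$. A moment of any positive order suffices, and the time horizon
$n\delta$ need not diverge.

The form of the rate can be read from the first term in \eqref{eq:crit}. Let
$\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$. Along the $j$-th
eigenvector, the Gaussian factor of $\ph$ permits frequencies up to
$U_j=(\ell/\lambda_j)^{1/2}$ with a logarithmic $\ell$. The bias is then
$b(\Sigma)\ell^{-(s+d)/2}$. The volume of the ellipsoid produces the determinant
and its longest axis produces the smallest eigenvalue. In case (N), the elbow at
$a=1$ is the point beyond which $(1+|u|)^{-a}$ is integrable along a line.

\subsection{Lower bounds}

The rate of Theorem~\ref{thm:upper} is optimal in a neighborhood of each matrix
with trace of order one, and this is already so for the trace. Put
$g_\alpha(x)\coloneqq\frac{\alpha}{2\pi}\e^{-|x|^2/2}$ on $\R^2$.

\begin{thm}\label{thm:lower}
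Let $d\ge2$, $s,m,R,\kappa>0$ and $0\le\alpha\le2\pi R$. Assume either
\textup{(P)}, or \textup{(N)} together with
\begin{equation}\label{eq:radius}
\|g_\alpha\|_{C^s}<R\qquad\text{and}\qquad\int|x|^{m-2}g_\alpha(x)\,\dd x<R .
\end{equation}
There is $c>0$ such that for all $n\ge2$ and every positive semidefinite
$\Sigma_0$ with $\kappa\le\tr(\Sigma_0)\le R/2$,
\[
\inf_{\widehat t}\
\sup_{\substack{(\Sigma,\gamma,\nu)\in\mathcal V^s(\alpha,m,R)\\
\Sigma_0\preceq\Sigma\preceq2\Sigma_0}}
\PP\big(|\widehat t-\tr(\Sigma)|\ge c\rho_n(\Sigma_0)\big)\ge\frac13 ,
\]
where the infimum is over all estimators based on $X_1,\dots,X_n$.
\end{thm}

The matrix $\Sigma_0$ may be singular and may depend on $n$. On the neighborhood
in the theorem, $\rho_n(\Sigma)$ and $\rho_n(\Sigma_0)$ have the same order. Since
$|\tr(B)|\le d\|B\|$, the two theorems identify $\rho_n(\Sigma_0)$ as the local
minimax rate for the trace and for the matrix. Taking the least favorable matrix
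gives the global rates.

\begin{cor}\label{cor:global}
Let $d\ge2$ and $s,m,R>0$.
\begin{enumerate}
\item[(i)] Over $\mathcal C^s(m,R)$, the minimax rate in probability for both
$\Sigma$ and $\tr(\Sigma)$ is $(\log n)^{-(s+d)/2}$ if $\delta$ is fixed, and
$n^{-1/2}\vee(\delta/\log n)^{(s+d)/2}$ if $\delta=n^{-\varepsilon}$ with
$\varepsilon>0$.
\item[(ii)] Let $\delta$ be fixed, $R\ge1$ and $r>0$. The lower bound in
\textup{(i)} remains true on the subclass defined by
$|\E[\e^{\ii\langle u,L_1\rangle}]|\ge R^{-1}\exp(-r|u|_\infty^2)$ for all $u$.
On this subclass, the minimax error for $g=|\cdot|^2\nu$ in the supremum norm is
at least of order $(\log n)^{-s/2}$.
\end{enumerate}
\end{cor}

The subclass in (ii) is the class $\mathcal E^s(2,m,\R^d,r,R,\zeta,\eta)$ of
\citet{St23} for $\eta\le1$. On it, both his rate for the trace and the rate of
his Proposition~2 are therefore optimal for fixed $\delta$.

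\begin{rem}
For $d=2$ and $\alpha>0$ we do not treat sequences with $\delta_n\to0$ and
$\delta_n\log n\to\infty$. We also make no optimality claim for matrices which
tend to zero, and we do not consider adaptation to $s$.
\end{rem}

\subsection{An anisotropic bias bound and an information norm}

From now on, constants in $\lesssim$ and $\asymp$ may depend on
$d,s,m,R,\alpha,\kappa$ and $W_0$, on the supremum in (P), and on $\delta$ in
case (N) only. They never depend on $n$, on $\Sigma_0$ or on the triplet. The
upper bound rests on two lemmas.

\begin{lem}\label{lem:decay}
Let $a_\nu\coloneqq2\pi\delta g(0)$ if $d=2$ and $a_\nu\coloneqq0$ if $d\ge3$.
Uniformly over $\mathcal C^s(m,R)$ and $u\in\R^d$,
\[
|\ph(u)|\asymp\e^{-\langle u,\Sigma u\rangle/2}(1+|u|)^{-a_\nu}.
\]
\end{lem}

\begin{lem}\label{lem:bias}
Uniformly over $\mathcal C^s(m,R)$ and $A\in\mathcal A_n$,
\[
\Big\|\Sigma+\int\nabla^2W_A(u)\log|\ph(u)|\,\dd u\Big\|
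\lesssim\frac{\Lambda}{U_d^s\,U_1\cdots U_d}.
\]
\end{lem}

The constant in Lemma~\ref{lem:bias} does not depend on the shape of the
ellipsoid. For the trace, the bias involves the smooth function $g$. For a single
entry it involves $x_jx_l|x|^{-2}g(x)$, which is discontinuous if $g(0)>0$. This is
the reason for the extrapolation in \eqref{eq:W}.

For the lower bound we need the Fisher information of a perturbation of the
characteristic exponent. Given a probability measure $P$ and a function $D$ on
$\R^d$, set
\[
\|D\|_P\coloneqq\|S\|_{L^2(P)}\qquad\text{if }S\in L^2(P)\text{ satisfies }
\F[SP]=D\,\F P,
\]
and $\|D\|_P\coloneqq\infty$ if there is no such $S$. The score $S$ is unique and
linear in $D$, so the triangle inequality holds. The next lemma collects two
classical facts in this notation. The first is the projection argument by which
convolution reduces Fisher information, and the second is the isometry of
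\citet{Ba61}.

\begin{lem}\label{lem:info}
\begin{enumerate}
\item[(i)] We have $\|D_1D_2\|_{P_1\ast P_2}\le\|D_1\|_{P_1}\|D_2\|_{P_2}$
whenever both factors are finite. In particular,
$\|D\|_{P_1\ast P_2}\le\|D\|_{P_1}$.
\item[(ii)] If $D$ is entire on $\CC$ and $v>0$, then
$\|D\|_{\Nor(0,v)}^2=\pi^{-1}\int_{\CC}|D(z/\sqrt v)|^2\e^{-|z|^2}\,\dd z$,
provided that this area integral is finite.
\end{enumerate}
\end{lem}

In view of (ii) we need cut-off functions which are entire. We obtain them by
applying the operator of \citet{Sz50} to a smooth step.

\begin{lem}\label{lem:cutoff}
There are even entire functions $\chi_\ell$, $\ell\in[1,\infty)$, which are real
on $\R$ and satisfy $\chi_\ell(0)=1$, such that the functions
$k_\ell\coloneqq\chi_\ell(\sqrt\ell\,\cdot)$ form a bounded subset of the
Schwartz space on $\R$ and
\[
\|u^j(1-\chi_\ell(u))\|_{\Nor(0,1)}\lesssim\e^{-\ell},\qquad
\|u^j\chi_\ell(u)\|_{\Nor(0,1)}\lesssim1,\qquad j\in\{0,2\}.
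\]
\end{lem}

\section{Examples}\label{sec:examples}

We evaluate \eqref{eq:rate} for a nearly singular matrix, for a variance gamma
process with one Brownian factor, and for high-frequency observations.

\medskip
Let $d\ge3$ and let $\delta$ be fixed. Suppose that $q$ eigenvalues of $\Sigma$ are
of order $n^{-\beta}$, where $1\le q<d$ and $\beta>0$, and that the others are of
order one. Then
\[
\rho_n(\Sigma)\asymp
\begin{cases}
n^{-\beta(s+q)/2}(\log n)^{-(s+d)/2},&\beta<1/(s+q),\\
n^{-1/2},&\beta\ge1/(s+q).
\end{cases}
\]
For an exactly singular matrix the parametric rate has a simple explanation: the
increments without jumps lie in an affine hyperplane and the others do not. The
formula shows how far from singularity this rate persists. For instance, with
unit variances and all correlations equal to $1-n^{-\beta}$, it holds exactly for
$\beta\ge1/(s+d-1)$.

\medskip
In the plane there may be no increments without jumps. Let the jump part be a
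standard Brownian motion subordinated by a gamma process with unit mean and
variance, as in the simulations of \citet{St23}. Then
$g(x)=\pi^{-1}\sqrt2|x|\,\mathrm K_1(\sqrt2|x|)$ with the modified Bessel function
$\mathrm K_1$. This function is $s$-H\"older for all $s<2$, and $2\pi g(0)=2$. Add
a Brownian part of rank one with unknown direction. For $\delta=1$ we have $a=2$,
and Theorem~\ref{thm:upper} gives the rate $n^{-(s+1)/(2s+5)}$, whose exponent is
close to $1/3$ for $s$ close to $2$. For fixed $\delta<1/2$ the exponent is close
to $3/(6+2\delta)$. The bound of \citet{St23} for the trace is
$(\log n)^{-(s+2)/2}$ in both situations.

\medskip
Finally, let $\delta=n^{-\varepsilon}$ and let $\Sigma$ be fixed and nonsingular.
The rate $n^{-1/2}$ is attainable exactly for $\varepsilon\ge1/(s+d)$. In higher
dimension, coarser sampling is thus sufficient on this class.

\section{Proofs}\label{sec:proofs}

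We repeatedly use that
\begin{equation}\label{eq:rho}
\rho_n(\Sigma)\asymp(b(\Sigma)\vee r_n)
\big(\log(\e+b(\Sigma)/r_n)\big)^{-(s+d)/2}.
\end{equation}
Put $w_n\coloneqq r_n^{1/(s+1)}\in[r_n,1]$. In case (N) we also use the increasing
function $\vartheta\colon(0,\infty)\to(0,\infty)$ given by
\[
\vartheta(v)^2\coloneqq
\begin{cases}
v^a,&a<1,\\ v/\log(\e+1/v),&a=1,\\ v^{2a-1},&a>1.
\end{cases}
\]
One checks in each of the three cases that, for $t\ge1$ and $v>0$,
\begin{equation}\label{eq:theta}
t^{(a\wedge1)/2}\vartheta(v)\le\vartheta(tv)\le t^a\vartheta(v),\qquad
\vartheta(w_n)^2\le w_n^{2a-1},\qquad
n^{1/2}r_n\vartheta(w_n)\asymp1 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $M_A^\circ$, $V_A^\circ$ and $\crit^\circ(A)$ be defined as in
\eqref{eq:crit} with $\ph$ in place of $\widetilde\ph$.

\subsubsection{Controlling the empirical characteristic functions}

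We claim that the events
\[
\Omega_1\coloneqq\Big\{\sup_{|u|\le n}|\widetilde\ph(u)-\ph(u)|\le\eta_n\Big\},
\qquad
\Omega_2\coloneqq\Big\{\sup_{|u|\le n}|\widehat\ph(u)-\ph(u)|\le\eta_n\Big\}
\]
have probability tending to one, uniformly over the class. They do not depend on
the drift. We may thus assume $L_\delta=Y'+Y''$, where $Y''$ is the sum of the
jumps of norm larger than one and $Y'$ is centered. With $p\coloneqq m\wedge1$ we
have $\E|Y'|^2\lesssim\delta$ and, by subadditivity, $\E|Y''|^p\le\delta R$.
Hence $\E|X_1|^p\lesssim1$.

Cover $\{|u|\le n\}$ by a net of mesh $n^{-1/p}$ with polynomially many points. By
Hoeffding's inequality, the deviation at a given point exceeds $\eta_n/2$ with
probability at most $4\exp(-c(\log n)^2)$. Since
$|\e^{\ii\langle u,x\rangle}-\e^{\ii\langle v,x\rangle}|\le2|u-v|^p|x|^p$, the
maximal discretization error has expectation $O(1/n)$. A union bound and Markov's
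inequality prove the claim.

On $\Omega_1$, every admissible $A$ satisfies $|\ph|\ge2\eta_n$ and
$\frac23|\widetilde\ph|\le|\ph|\le\frac43|\widetilde\ph|$ on $E_A$, and therefore
$\crit(A)\asymp\crit^\circ(A)$. Conversely, on $\Omega_1$ every
$A\in\mathcal A_n$ with $M_A^\circ\ge4\eta_n$ is admissible.

\subsubsection{Controlling the stochastic error}

Let $\xi\coloneqq(\widehat\ph-\ph)/\ph$. On $\Omega_1\cap\Omega_2$ and for
admissible $A$, we have $|\xi|\le1/2$ and $|\widehat\ph|\ge\eta_n$ on $E_A$. There,
\[
\big|\log(|\widehat\ph|\vee\eta_n)-\log|\ph|-\operatorname{Re}\xi\big|\le|\xi|^2 .
\]
Together with Lemma~\ref{lem:bias} this yields
\begin{equation}\label{eq:decomp}
\|\widehat\Sigma_A-\Sigma\|\lesssim\crit^\circ(A)+Z_A,\qquad
Z_A\coloneqq\sum_{j,l=1}^d\Big(\Big|\int(\partial_j\partial_lW_A)\,\xi\Big|
+\int|\partial_j\partial_lW_A|\,|\xi|^2\Big).
\end{equation}

Fix $A\in\mathcal A_n$. As $\|A^{-1}\|\le1$, we have
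$|\partial_j\partial_lW_A|\lesssim1/\vol(E_A)$. Since
$\E|\xi|^2\lesssim1/(n|\ph|^2)$, the quadratic terms in $Z_A$ have expectation
$\lesssim1/(n(M_A^\circ)^2)$. For the linear terms, put
$k\coloneqq\partial_j\partial_lW_A/\ph$. The difference of two points in the
support of $k$ lies in $E_A$. Using $2|k(u)k(v)|\le|k(u)|^2+|k(v)|^2$, we get
\[
\E\Big|\int k\,(\widehat\ph-\ph)\Big|^2
\lesssim\frac1n\iint k(u)\overline{k(v)}\ph(u-v)\,\dd u\,\dd v
\le\frac1n\|k\|_{L^2}^2\int_{E_A}|\ph|
\lesssim\frac{V_A^\circ}{n(M_A^\circ)^2}.
\]
(The same gain from the $L^1$-norm of $\ph$ appears, for balls, in
\citealp[Theorem~4.2]{BT18}.) Thus $\E[Z_A]\lesssim\crit^\circ(A)$. The matrix
$\widehat A$ and the event $\Omega_1$ are independent of $\widehat\ph$. Conditioning
on the first half of the sample and applying Markov's inequality in
\eqref{eq:decomp}, we see that it remains to find a deterministic
$A\in\mathcal A_n$ with
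\begin{equation}\label{eq:oracle}
M_A^\circ\ge4\eta_n\qquad\text{and}\qquad\crit^\circ(A)\lesssim\rho_n(\Sigma)
\end{equation}
for all $n\ge n_0$, with $n_0$ independent of the triplet. Indeed, on $\Omega_1$ this
$A$ is admissible and
$\crit^\circ(\widehat A)\lesssim\crit(\widehat A)\le\crit(A)\lesssim\rho_n(\Sigma)$.

\subsubsection{Controlling the criterion}

If $b(RI)<r_n$, then $\Lambda\lesssim r_n$ and $A=I$ satisfies \eqref{eq:oracle} by
Lemma~\ref{lem:decay}. Otherwise, consider the matrices $(1-t)\Sigma+tRI$,
$t\in[0,1]$, which increase with $t$. By continuity, one of them, say $\Sigma'$,
satisfies $b'\coloneqq b(\Sigma')=b(\Sigma)\vee r_n$. Write
$\Sigma'=O\diag(\lambda_1',\dots,\lambda_d')O^\top$ with
$R\ge\lambda_1'\ge\dots\ge\lambda_d'>0$, and set
\[
\ell\coloneqq\log(\e+b'/r_n),\qquad
U_j\coloneqq\Big(\frac{R+\ell/2}{\lambda_j'}\Big)^{1/2},\qquad
A\coloneqq O\diag(U_1,\dots,U_d).
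\]
From $r_n\le b'\lesssim(\lambda_d')^{(s+1)/2}\lesssim1$ we obtain
\begin{equation}\label{eq:Ud}
\e^\ell\lesssim1/r_n\le n^{1/2}\qquad\text{and}\qquad
U_d\lesssim\ell^{1/2}/w_n .
\end{equation}
In particular, $A\in\mathcal A_n$ for large $n$. The first term of
$\crit^\circ(A)$ equals $b'(R+\ell/2)^{-(s+d)/2}\lesssim\rho_n(\Sigma)$.

On $E_A$ we have $\langle u,\Sigma u\rangle\le R+\ell/2$, so Lemma~\ref{lem:decay}
gives $M_A^\circ\gtrsim\e^{-\ell/4}U_d^{-a_\nu}$. We claim that
\begin{equation}\label{eq:stoch}
\frac{(V_A^\circ)^{1/2}}{n^{1/2}M_A^\circ}+\frac1{n(M_A^\circ)^2}
\lesssim\e^{\ell/2}\ell^{a}r_n,
\end{equation}
where $a$ is read as $0$ in case (P). In that case
$U_d^{a_\nu}\le n^{a_\nu}\lesssim1$ and $V_A^\circ\le1$, which proves the claim.

In case (N), enclosing $E_A$ in a rectangle gives
$V_A^\circ\lesssim U_2^{-1}\int_0^{U_2}(1+t)^{-a_\nu}\dd t$. Since $a_\nu\le a$ and
$U_2^2/(1+t)\ge1/2$ for $t\le U_2$,
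\[
\frac{V_A^\circ}{(M_A^\circ)^2}
\lesssim\frac{\e^{\ell/2}}{U_2}\int_0^{U_2}\Big(\frac{U_2^2}{1+t}\Big)^{a}\dd t
\lesssim\frac{\e^{\ell/2}}{\vartheta(1/U_2)^2}
\lesssim\frac{\e^{\ell/2}\ell^a}{\vartheta(w_n)^2}
\asymp\e^{\ell/2}\ell^a\,nr_n^2
\]
by \eqref{eq:Ud} and \eqref{eq:theta}. The same relations give
\[
\frac1{n(M_A^\circ)^2}\lesssim\frac{\e^{\ell/2}\ell^a}{nw_n^{2a}}
\le\frac{\e^{\ell/2}\ell^a}{nw_n\vartheta(w_n)^2}
\asymp\e^{\ell/2}\ell^a\frac{r_n^2}{w_n}\le\e^{\ell/2}\ell^ar_n .
\]
This proves \eqref{eq:stoch}.

The right-hand side of \eqref{eq:stoch} is
$\lesssim r_n\e^{\ell}\ell^{-(s+d)/2}\le4b'\ell^{-(s+d)/2}\lesssim\rho_n(\Sigma)$.
Finally, \eqref{eq:Ud} and \eqref{eq:stoch} show
$(\eta_n/M_A^\circ)^2\lesssim(\log n)^{2+a}r_n^{1/2}\to0$. Hence \eqref{eq:oracle}
holds.\hfill\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We use orthonormal coordinates in which
$\Sigma_0=\diag(\lambda_1,\dots,\lambda_d)$ with
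$\lambda_1\ge\dots\ge\lambda_d\ge0$. Note that $\lambda_1\asymp1$, and write
$b\coloneqq b(\Sigma_0)\lesssim1$. Let $\nu^\circ\coloneqq0$ in case (P) and
$\nu^\circ\coloneqq|\cdot|^{-2}g_\alpha$ in case (N). All L\'evy densities below are
even, and we take the drift for which the process is symmetric. Let $P^\circ$ be
the law of $X_1$ for the volatility matrix $\Sigma_0$ and the L\'evy density
$\nu^\circ$.

\subsubsection{Constructing the hypotheses}

A \emph{block} with widths $0<h_1,\dots,h_d\lesssim1$ is a function $K$ with
$\F K(u)=\prod_{j=1}^dk^{(j)}(h_ju_j)$, where the $k^{(j)}$ are real and even and
belong to a fixed bounded subset of the Schwartz space. With $h_{\min}$ and
$h_{\max}$ the smallest and the largest width, its cost is
\[
\cost(K)\coloneqq\frac{(h_{\max}/h_1)^2}{\Lambda\,h_{\min}^s\,h_1\cdots h_d}.
\]

\begin{lem}\label{lem:twopoint}
There is $c_0>0$ with the following property. Let $K$ be a finite, possibly empty,
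sum of blocks whose costs add up to $\Gamma$, and put
$D(u)\coloneqq u_1^2(1-\F K(u))$. If $t_*>0$ satisfies
\begin{equation}\label{eq:cond}
t_*\max\big\{1,\ \Gamma,\ n^{1/2}\|D\|_{P^\circ}\big\}\le c_0,
\end{equation}
then $\mathcal V^s(\alpha,m,R)$ contains two triplets with volatility matrices
$\Sigma_0$ and $\Sigma_0+t_*e_1e_1^\top\preceq2\Sigma_0$ under which the laws of
$(X_1,\dots,X_n)$ have total variation distance at most $1/4$.
\end{lem}

The two traces differ by $t_*$. Every estimator therefore has an error of at least
$t_*/2$ with probability at least $(1-1/4)/2>1/3$ under one of the two triplets. It
remains to satisfy \eqref{eq:cond} with $t_*\gtrsim\rho_n(\Sigma_0)$.

\subsubsection{The case (P)}\label{sec:caseP}

The law $P^\circ$ is the convolution of the laws $\Nor(0,\lambda_j)$ placed on the
coordinate axes. If $b\le r_n$, take $K=0$. Lemma~\ref{lem:info} gives
$\|u_1^2\|_{P^\circ}\lesssim1$, so a small multiple of
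$n^{-1/2}\asymp\rho_n(\Sigma_0)$ satisfies \eqref{eq:cond}.

If $b>r_n$, all eigenvalues are positive. Put $\ell\coloneqq\log(\e+b/r_n)$ and
\[
\F K(u)\coloneqq\prod_{j=1}^d\chi_\ell\big(\lambda_j^{1/2}u_j\big).
\]
By Lemma~\ref{lem:cutoff}, this is one block with widths
$h_j=(\lambda_j/\ell)^{1/2}$. Its cost is $\Gamma=\ell^{(s+d)/2}/b$. Moreover,
\[
D(u)=u_1^2\sum_{j=1}^d\Big(1-\chi_\ell\big(\lambda_j^{1/2}u_j\big)\Big)
\prod_{i<j}\chi_\ell\big(\lambda_i^{1/2}u_i\big).
\]
Lemma~\ref{lem:info}(i), Lemma~\ref{lem:cutoff} and $\lambda_1\asymp1$ yield
$\|D\|_{P^\circ}\lesssim\e^{-\ell}\le n^{-1/2}/b$. Hence a small multiple of
$b\,\ell^{-(s+d)/2}\asymp\rho_n(\Sigma_0)$ satisfies \eqref{eq:cond}.

\subsubsection{The case (N)}

Here the small jumps hide a part of the perturbation as well. Let
$\sigma\coloneqq\lambda_1/2$, and let $Q$ be the law of $X_1$ for the volatility
matrix $\diag(\sigma,0)$ and the L\'evy density $\nu^\circ$. Then
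\begin{equation}\label{eq:factor}
P^\circ=\Nor\big(0,\diag(\sigma,0)\big)\ast\Nor\big(0,\diag(0,\lambda_2)\big)\ast Q .
\end{equation}
Fix an integer $N\ge a+s+1$ and put $B_v(u_2)\coloneqq(1-\e^{-v^2u_2^2/2})^N$.

\begin{lem}\label{lem:planar}
For every $v_0>0$ we have $\|B_v\|_Q\lesssim\vartheta(v)$ for $0<v\le v_0$, with a
constant that may depend on $v_0$.
\end{lem}

Set
\[
w\coloneqq\lambda_2^{1/2}\vee w_n,\qquad
\ell\coloneqq N\big(1+\log(w/w_n)\big),\qquad h\coloneqq w/\sqrt\ell .
\]
As $\delta$ is fixed, $b\asymp\lambda_2^{(s+1)/2}$ and $w^{s+1}\asymp b\vee r_n$. So
\eqref{eq:rho} becomes
\begin{equation}\label{eq:rhoN}
\rho_n(\Sigma_0)\asymp w^{s+1}\ell^{-(s+2)/2}.
\end{equation}
Let $J\ge0$ be the smallest integer with $2^Jw\ge1$, so that $2^Jw\asymp1$. Define
\[
F_i(u_1)\coloneqq\chi_{(i+1)\ell}\big(\sigma^{1/2}u_1\big),\qquad
B^*(u_2)\coloneqq
\begin{cases}
1-\chi_\ell(wu_2),&\lambda_2^{1/2}>w_n,\\ 1,&\lambda_2^{1/2}\le w_n,
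\end{cases}
\]
and
\begin{equation}\label{eq:KN}
\F K\coloneqq F_0\,(1-B^*B_h)+\sum_{i=1}^J(F_i-F_{i-1})(1-B_{2^ih}).
\end{equation}
Each halving of the range of $u_2$ is accompanied by a slightly larger range of
$u_1$. A single block would lose a power of $\log n$ at a singular $\Sigma_0$.

We first bound the cost. The functions $1-B_1$ and $1-B_1+k_\ell B_1$ lie in a
bounded subset of the Schwartz space, and $1-B^*B_h$ is one of them evaluated at
$hu_2$. Hence the term with index $i\in\{0,\dots,J\}$ in \eqref{eq:KN} consists of at
most two blocks, with widths $h_1\asymp((i+1)\ell)^{-1/2}$ and
$h_2=2^iw\ell^{-1/2}$. Since $2^iw\lesssim1$, they satisfy
$(h_{\max}/h_1)^2\lesssim i+1$ and $h_{\min}\gtrsim2^iw((i+1)\ell)^{-1/2}$.
Therefore
\begin{equation}\label{eq:costN}
\Gamma\lesssim\frac{\ell^{(s+2)/2}}{w^{s+1}}
\sum_{i\ge0}(i+1)^{(s+3)/2}2^{-i(s+1)}\lesssim\frac{\ell^{(s+2)/2}}{w^{s+1}}.
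\end{equation}

Next we bound the information. Telescoping in \eqref{eq:KN} gives
\[
D=u_1^2(1-F_J)+u_1^2F_0\,B^*B_h+\sum_{i=1}^Ju_1^2(F_i-F_{i-1})B_{2^ih}.
\]
We apply Lemma~\ref{lem:info}(i) to \eqref{eq:factor}, assigning the functions of
$u_1$ to the first factor, $B^*$ to the second and $B_{2^ih}$ to $Q$. By
Lemma~\ref{lem:cutoff}, the norms of $u_1^2(1-F_J)$, $u_1^2F_0$ and
$u_1^2(F_i-F_{i-1})$ are at most of order $\e^{-(J+1)\ell}$, $1$ and $\e^{-i\ell}$.
The norm of $B^*$ is $\lesssim\e^{-\ell}$. This follows from Lemma~\ref{lem:cutoff}
if $\lambda_2^{1/2}>w_n$, and from $\ell=N$ otherwise. Lemma~\ref{lem:planar} and
\eqref{eq:theta} give $\|B_{2^ih}\|_Q\lesssim2^{ia}\vartheta(w)$, and we also have
$1\lesssim\vartheta(2^Jw)\le2^{Ja}\vartheta(w)$. As $\ell\ge a+1$, we conclude
\[
\|D\|_{P^\circ}\lesssim\vartheta(w)
\Big(\e^{-(J+1)\ell}2^{Ja}+\e^{-\ell}+\sum_{i\ge1}\e^{-i\ell}2^{ia}\Big)
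\lesssim\e^{-\ell}\vartheta(w).
\]
Using $\e^{-\ell}\le(w_n/w)^N$ and \eqref{eq:theta} once more,
\begin{equation}\label{eq:infoN}
w^{s+1}n^{1/2}\|D\|_{P^\circ}\lesssim
\Big(\frac w{w_n}\Big)^{s+1+a-N}n^{1/2}r_n\vartheta(w_n)\lesssim1 .
\end{equation}
By \eqref{eq:costN} and \eqref{eq:infoN}, a small multiple of
$w^{s+1}\ell^{-(s+2)/2}$ satisfies \eqref{eq:cond}. In view of \eqref{eq:rhoN}, the
theorem follows.\hfill\qed

\subsection{Proof of Corollary~\ref{cor:global}}

For the upper bounds in (i), apply Theorem~\ref{thm:upper} with $\alpha=2\pi R$. We
have $b(\Sigma)\lesssim\Lambda$, and $x\mapsto x(\log(\e+x))^{-(s+d)/2}$ is
increasing up to a constant factor. Hence
$\rho_n(\Sigma)\lesssim r_n+\Lambda(\log(\e+\Lambda/r_n))^{-(s+d)/2}$. In the
regimes considered, the ratio $\Lambda/r_n$ is either bounded or at least a positive
power of $n$, which gives the stated rates. For the lower bounds, apply
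Theorem~\ref{thm:lower} with $\alpha=0$, which belongs to case (P), and
$\Sigma_0=\lambda I$ for a fixed $0<\lambda\le R/(2d)$.

For (ii), take $\lambda\coloneqq(r\wedge R)/(2d)$. For large $n$, the hypotheses of
Section~\ref{sec:caseP} come from one block with all widths equal to
$h\asymp(\log n)^{-1/2}$, and $t_*\asymp h^{s+d}$. Let $\Sigma_t$, $\nu_t$ and $\mu$
be as in the proof of Lemma~\ref{lem:twopoint} below. By \eqref{eq:G}, we have
$\int|x|^2\nu_t(\dd x)\lesssim t_*\to0$. For large $n$ it follows that
\[
-\log\big|\E[\e^{\ii\langle u,L_1\rangle}]\big|
\le\lambda|u|^2+\frac{|u|^2}2\int|x|^2\nu_t(\dd x)\le r|u|_\infty^2 ,
\]
so both hypotheses lie in the subclass. Their functions $g$ differ by
$t_*(\sqrt\delta h)^{-d}G(\cdot/(\sqrt\delta h))$, where $G$ ranges over a bounded
subset of the Schwartz space and $\int G=\int|x|^2\mu=-\int K=-1$. These two
properties imply $\|G\|_\infty\gtrsim1$. The two functions $g$ are thus at distance
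$\gtrsim t_*h^{-d}\asymp(\log n)^{-s/2}$, and the two-point argument applies
again.\hfill\qed

\subsection{Remaining proofs}

\subsubsection{Proof of Lemma~\ref{lem:decay}}

The moment bound gives $\nu(\{|x|>1\})\le R$. For $d\ge3$ we also have
$\nu(\{|x|\le1\})\lesssim1$, and the assertion follows. For $d=2$, we use
$|g(x)-g(0)|\lesssim|x|^{s\wedge1}$ and polar coordinates. With the Bessel function
$\mathrm J_0$, we obtain uniformly in $u$
\[
\int(1-\cos\langle u,x\rangle)\,\nu(\dd x)
=2\pi g(0)\int_0^{|u|}\frac{1-\mathrm J_0(t)}t\,\dd t+O(1)
=2\pi g(0)\log(1+|u|)+O(1).
\]
Thus
$|\ph(u)|\asymp\e^{-\langle u,\Sigma u\rangle/2}(1+\delta^{-1/2}|u|)^{-a_\nu}$. The
factor $\delta^{-1/2}$ can be omitted because
$a_\nu|\log\delta|\le2\pi R\delta|\log\delta|\lesssim1$.\hfill\qed

\subsubsection{Proof of Lemma~\ref{lem:bias}}

Let $k\coloneqq\lfloor s\rfloor$ and $f\coloneqq\F W$, a real Schwartz function. By
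\eqref{eq:LK}, Fubini's theorem and integration by parts, the $(j,l)$ entry of
$-\int\nabla^2W_A\log|\ph|-\Sigma$ is
\[
\int\Theta(x)g_\delta(x)f(A^\top x)\,\dd x,\qquad
\Theta(x)\coloneqq\frac{x_jx_l}{|x|^2}.
\]
The function $f$ has two cancellation properties. First, if $H$ is locally bounded
and positively homogeneous of degree $p\in\{0,\dots,k\}$, then \eqref{eq:W} gives
\begin{equation}\label{eq:cancel1}
\int Hf=\sum_ic_i2^{i(d+p)}\int H\,\F W_0=0 .
\end{equation}
Second, $W$ vanishes near the hyperplane $\{u_d=0\}$, so that
\begin{equation}\label{eq:cancel2}
\int y_d^{\,p}f(y',y_d)\,\dd y_d=0\qquad
\text{for all }y'\in\R^{d-1}\text{ and all integers }p\ge0 .
\end{equation}

Let $T$ be the Taylor polynomial of $g_\delta$ of degree $k$ at the origin. Then
$\Theta T$ is a sum of homogeneous functions of degrees $0,\dots,k$. Linear changes
of variables preserve homogeneity, so \eqref{eq:cancel1} yields
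$\int\Theta(x)T(x)f(A^\top x)\,\dd x=0$. We may therefore replace $\Theta g_\delta$
by $H\coloneqq\Theta q$ with $q\coloneqq g_\delta-T$.

We claim $[H]_s\lesssim\Lambda$. We have
$|q^{(\beta)}(x)|\lesssim\Lambda|x|^{s-|\beta|_1}$ for $|\beta|_1\le k$ and
$|\Theta^{(\beta)}(x)|\lesssim|x|^{-|\beta|_1}$ for $|\beta|_1\le k+1$. Hence
$|H^{(\beta)}(x)|\lesssim\Lambda|x|^{s-|\beta|_1}$ for $|\beta|_1\le k$, and $H$ is
$k$ times continuously differentiable on $\R^d$. Let $|\beta|_1=k$ and $|y|\le|x|$.
If $|x-y|\ge|x|/2$, the last bound gives
$|H^{(\beta)}(x)-H^{(\beta)}(y)|\lesssim\Lambda|x-y|^{s-k}$. Otherwise the segment
from $x$ to $y$ lies in $\{z:|x|/2\le|z|\le|x|\}$. On it, each Leibniz term
$\Theta^{(\beta-\beta')}q^{(\beta')}$ with $\beta'\ne\beta$ has a gradient of norm
$\lesssim\Lambda|x|^{s-k-1}\le\Lambda|x-y|^{s-k-1}$. The increment of the remaining
term is at most
\[
|\Theta(y)|\,|q^{(\beta)}(x)-q^{(\beta)}(y)|
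+|q^{(\beta)}(x)|\,|\Theta(x)-\Theta(y)|\lesssim\Lambda|x-y|^{s-k}.
\]
This proves the claim.

Finally, the substitution $y=A^\top x$ gives
\[
\int H(x)f(A^\top x)\,\dd x=\frac1{U_1\cdots U_d}
\int H\big(O(y_1/U_1,\dots,y_d/U_d)^\top\big)f(y)\,\dd y .
\]
Expand the first factor of the integrand in $y_d$ around $0$ up to order $k$. The
polynomial part integrates to zero by \eqref{eq:cancel2}, and the remainder is
$\lesssim\Lambda|y_d/U_d|^s$.\hfill\qed

\subsubsection{Proof of Lemma~\ref{lem:info}}

For (i), let $Z_1\sim P_1$ and $Z_2\sim P_2$ be independent, and let $S_1,S_2$ be the
scores of $D_1,D_2$. Then $\E[S_1(Z_1)S_2(Z_2)\mid Z_1+Z_2]$ is the score of $D_1D_2$
under $P_1\ast P_2$, and conditional expectation contracts the $L^2$-norm. The second
statement is the case $D_2=1$.

For (ii), we may assume $v=1$ by scaling. Write $D(z)=\sum_jd_jz^j$. The integral in
the statement, including the factor $\pi^{-1}$, equals $\sum_jj!\,|d_j|^2$. The
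Hermite polynomials $\mathrm{He}_j$ are orthogonal in $L^2(\Nor(0,1))$ with squared
norms $j!$, and $\F[\mathrm{He}_j\,\Nor(0,1)](u)=(\ii u)^j\e^{-u^2/2}$. Hence
$\sum_j(-\ii)^jd_j\mathrm{He}_j$ converges in $L^2(\Nor(0,1))$, is the score of $D$
and has the asserted norm.\hfill\qed

\subsubsection{Proof of Lemma~\ref{lem:cutoff}}

Fix a smooth $\omega\colon\R\to[0,1]$ with $\omega=1$ on $(-\infty,1]$ and $\omega=0$
on $[2,\infty)$. Define
\[
\omega_\ell(y)\coloneqq\e^{-\ell y}\sum_{j\ge0}\omega(j/\ell)\frac{(\ell y)^j}{j!},
\qquad\chi_\ell(z)\coloneqq\omega_\ell\Big(\frac{z^2}{16\ell}\Big).
\]
For $z\in\CC$ and $x\coloneqq|z|^2/16$,
\[
|1-\chi_\ell(z)|\le\e^{x}\sum_{j>\ell}\frac{x^j}{j!}
\le\e^{x-\ell}\sum_{j\ge0}\frac{(\e x)^j}{j!}\le\e^{-\ell+|z|^2/4}.
\]
The norm bounds now follow from Lemma~\ref{lem:info}(ii).

For $y\ge0$, let $Z$ be Poisson distributed with mean $\ell y$, and let $\Delta$ be
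the forward difference with step $1/\ell$. Differentiation gives
$\omega_\ell^{(i)}(y)=\ell^i\,\E[(\Delta^i\omega)(Z/\ell)]$ for $i\ge0$. The
function $\Delta^i\omega$ vanishes on $[2,\infty)$, and
$\E[\e^{-Z}]\le\e^{-\ell y/2}$. Consequently,
\[
|\omega_\ell^{(i)}(y)|\le\|\omega^{(i)}\|_\infty\,\PP(Z\le2\ell)
\le\|\omega^{(i)}\|_\infty\big(1\wedge\e^{\ell(2-y/2)}\big)
\le\|\omega^{(i)}\|_\infty\,\e^{2-y/2}.
\]
So all Schwartz seminorms of $k_\ell(u)=\omega_\ell(u^2/16)$ are bounded uniformly
in $\ell\ge1$.\hfill\qed

\subsubsection{Proof of Lemma~\ref{lem:twopoint}}

Suppose first that $K$ is a single block. Write $z\coloneqq(x_j/h_j)_{j\le d}$ and
\[
\mu\coloneqq-\tfrac12\partial_1^2K,\qquad
\bar\mu(x)\coloneqq\frac{C_1}{h_1^2\,h_1\cdots h_d}(1+|z|^2)^{-(m+d)},
\]
where the constant $C_1$ is so large that $\bar\mu\ge|\mu|$ for all blocks. A L\'evy
density $\mu$ for $X_1$ corresponds to the L\'evy density
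$\mathcal T\mu\coloneqq\delta^{-1-d/2}\mu(\cdot/\sqrt\delta)$ for $L_1$. Both
$|y|^2\mathcal T\mu(y)$ and $|y|^2\mathcal T\bar\mu(y)$ have the form
\begin{equation}\label{eq:G}
\cost(K)\,(\sqrt\delta h_{\min})^s\,
G\Big(\frac{y_1}{\sqrt\delta h_1},\dots,\frac{y_d}{\sqrt\delta h_d}\Big),
\qquad|G^{(\beta)}(z)|\lesssim(1+|z|)^{2-2(m+d)}
\end{equation}
for $|\beta|_1\le\lfloor s\rfloor+1$, with $G(0)=0$. Since
$\sqrt\delta h_j\lesssim1$, such a function has $C^s$-norm $\lesssim\cost(K)$ in any
orthonormal coordinates. The integral of its modulus against $|y|^{m-2}$ is also
$\lesssim\cost(K)$, where $d\ge2$ and $m>0$ ensure integrability at the origin.

For a sum of blocks, let $\mu$ and $\bar\mu$ be the corresponding sums. For
$0\le t\le t_*$ set
\[
\Sigma_t\coloneqq\Sigma_0+te_1e_1^\top,\qquad
\nu_t\coloneqq\nu^\circ+\mathcal T(t_*\bar\mu+t\mu)\ge\nu^\circ .
\]
Compared with $\nu^\circ$, the H\"older norm and the $m$-th moment increase by at
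most $O(t_*\Gamma)$, and $g(0)$ is unchanged. For small $c_0$, all these triplets
therefore lie in $\mathcal V^s(\alpha,m,R)$, where we use \eqref{eq:radius} in case
(N), and we have $\Sigma_t\preceq2\Sigma_0$.

Let $P_t$ be the law of $X_1$ under $(\Sigma_t,\nu_t)$. As
$\F\mu(u)=\frac12u_1^2\F K(u)$ vanishes at the origin, we have
$\F P_t=\e^{-tD/2}\F P_0$. The law $P^\circ$ is a convolution factor of $P_t$. By
Lemma~\ref{lem:info}(i), $D$ thus has a score $S_t$ under $P_t$ with
$\|S_t\|_{L^2(P_t)}\le\|D\|_{P^\circ}$. It is centered because $D(0)=0$. Let $f$ be
a smooth, compactly supported function on $\R^{nd}$ with $|f|\le1$. We express
$\int f\,\dd P_t^{\otimes n}$ by Fourier inversion and differentiate under the
integral, which is allowed since $D$ grows at most quadratically. This gives
\[
\Big|\frac{\dd}{\dd t}\int f\,\dd P_t^{\otimes n}\Big|
=\frac12\Big|\int f(x^{(1)},\dots,x^{(n)})\sum_{k=1}^nS_t(x^{(k)})\,
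\dd P_t^{\otimes n}\Big|
\le\frac12n^{1/2}\|D\|_{P^\circ}.
\]
Integrating over $[0,t_*]$ and taking the supremum over $f$, we find that the total
variation distance of $P_0^{\otimes n}$ and $P_{t_*}^{\otimes n}$ is at most
$c_0/4$. We choose $c_0\le1$.\hfill\qed

\subsubsection{Proof of Lemma~\ref{lem:planar}}

We first write $Q$ as a Gaussian mixture. Let $\Phi_v$ be the density of
$\Nor(0,v)$. The L\'evy density of $Q$ is
\[
\frac a{2\pi|x|^2}\,\e^{-\delta|x|^2/2}
=\frac a2\int_0^{1/\delta}\Phi_t(x_1)\Phi_t(x_2)\,\frac{\dd t}t .
\]
Hence the jump part of $Q$ is the law of $\sqrt\tau Z$, where $Z$ is standard normal
in $\R^2$ and $\tau\ge0$ is independent of $Z$ with
\[
\E[\e^{-z\tau}]=\exp\Big(-\frac a2\int_0^{1/\delta}(1-\e^{-zt})\frac{\dd t}t\Big)
\asymp(1+z)^{-a/2},\qquad z\ge0 .
\]
This is a generalized Dickman law. By the last relation, its distribution function
$F$ satisfies $F(0)=0$ and $F>0$ on $(0,\infty)$. Differentiating the Laplace
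transform shows that $\tau$ has a density $F'$ with
$tF'(t)=\frac a2(F(t)-F(t-1/\delta))$. So $F(t)$ is a multiple of $t^{a/2}$ on
$(0,1/\delta]$, and $F'$ is continuous on $(0,\infty)$. It is also positive, since the
right-hand side would be positive at a first zero. The law $\Pi$ of $\sqrt\tau$
therefore has a density $\asymp y^{a-1}$ on every bounded interval.

The density of $Q$ is $p\coloneqq\int p_y\,\Pi(\dd y)$, and $B_v\,\F p=\F q$ for
$q\coloneqq\int q_y\,\Pi(\dd y)$, where
\[
p_y\coloneqq\Phi_{\sigma+y^2}\otimes\Phi_{y^2},\qquad
q_y\coloneqq\Phi_{\sigma+y^2}\otimes
\sum_{j=0}^N(-1)^j\binom Nj\Phi_{y^2+jv^2}.
\]
We have to bound $\|B_v\|_Q=\|q\|_{L^2(1/p)}$. Put
$y_0\coloneqq1\vee\sqrt{3N}v_0$ and $y_1\coloneqq\sqrt{2N}v\le y_0$.

For $t\le t'$ we have $\Phi_t\le(t'/t)^{1/2}\Phi_{t'}$. As $\sigma\asymp1$, it
follows that $p_y\lesssim(z/y)p_z$ for $y\le z\le2y_0$. Integrating in $z$ gives
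\begin{equation}\label{eq:domin}
p\gtrsim p_y\,y\int_y^{2y_0}z^{a-2}\,\dd z\asymp\frac{y^{2a}}{\vartheta(y)^2}\,p_y,
\qquad0<y\le y_0 .
\end{equation}
We split the integral defining $q$ at $y_1$ and $y_0$.

For $y\le y_1$ and $1\le j\le N$, we have $v^2\le y^2+jv^2\le3Nv^2$. Hence
$|q_y|\lesssim p_y+p_{\sqrt{3N}v}$. By \eqref{eq:domin},
$\|p_y\|_{L^2(1/p)}\lesssim\vartheta(y)y^{-a}$ for $y\le y_0$. With
\eqref{eq:theta} we obtain
\[
\int_0^{y_1}\|q_y\|_{L^2(1/p)}\,\Pi(\dd y)
\lesssim\int_0^{y_1}\big(\vartheta(y)y^{-a}+\vartheta(v)v^{-a}\big)y^{a-1}\,\dd y
\lesssim\vartheta(v).
\]

For $y>y_1$, the inequality $|1-\e^{-z}|\le|z|\e^{|z|}$ gives
$|B_v(z/y)|\le(v/y)^{2N}|z|^{2N}\e^{|z|^2/4}$ on $\CC$. By
Lemma~\ref{lem:info}(ii),
\begin{equation}\label{eq:fock}
\|q_y\|_{L^2(1/p_y)}=\|B_v\|_{\Nor(0,y^2)}\lesssim(v/y)^{2N}.
\end{equation}
Together with \eqref{eq:domin}, \eqref{eq:theta} and $2N>a$, this yields
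\[
\int_{y_1}^{y_0}\|q_y\|_{L^2(1/p)}\,\Pi(\dd y)
\lesssim\int_{y_1}^{y_0}(v/y)^{2N}\vartheta(y)\,\frac{\dd y}y\lesssim\vartheta(v).
\]

On the remaining range, the Cauchy--Schwarz inequality gives
$(\int_{y_0}^\infty q_y\,\Pi(\dd y))^2\le p\int_{y_0}^\infty(q_y^2/p_y)\,\Pi(\dd y)$
pointwise. By \eqref{eq:fock}, this part of $q$ has norm
$\lesssim v^{2N}\lesssim\vartheta(v)$. Minkowski's inequality combines the three
bounds.\hfill\qed

\end{document}
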